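\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\theorembodyfont{\rmfamily}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}
\newtheorem{Ax}[Lem]{Axiom}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Ent}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title{Uniqueness theorems for entropy and relative entropy without symmetry: grouping rules and nilpotent Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Furuichi characterized Tsallis relative entropy by continuity, symmetry and a prescribed grouping rule. We drop symmetry and leave the rule unspecified. The objects studied are $k$ continuous, expandable functionals of $m$ probability distributions with a common ordered support.
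{\it Classification}: Such functionals determine a Tsallis entropy with values in a nilpotent Lie group of dimension at most $m+k$. If they are cancellative or real analytic, they are equivalent to this entropy. In general, they are equivalent to it on rare events placed between two fixed blocks of outcomes. The proof rests on a theorem of the type of Hilbert's fifth problem for finite-dimensional monoids with dilations, which assumes no commutativity, cancellation or manifold structure.
{\it Symmetry}: A single nonconstant, cancellative or analytic functional of two distributions, constant on equal pairs, is a monotone function of a Tsallis relative entropy or of the area under the ROC curve. An analytic divergence obeying data processing for neighbouring outcomes must be symmetric if its grouping rule uses at most two quantities, but need not be if it uses three.
\end{abstract}

\section{Introduction}\label{sec1}
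The central condition in the characterizations of Shannon entropy \cite{Khi,Fad} and of relative entropy \cite{Hob} is a grouping rule, which computes the value on an experiment from the values on its parts. Suyari \cite{Suy} and Furuichi \cite{Fur} characterized Tsallis entropy \cite{HC,Tsa} and Tsallis relative entropy by putting the weights $c^q$ and $c^qd^{1-q}$ into this rule. Leinster \cite{Lei} later weakened the hypotheses, keeping the weights and symmetry.

Two questions remain. First, the power law is written into the axiom, so these theorems do not say which measures have a grouping rule at all, possibly with the help of auxiliary quantities. Second, Furuichi derives symmetry from Suyari's axiom for entropy but assumes it for relative entropy, and he notes this difference in his conclusions. One would like to know what symmetry excludes, since it is not a natural requirement when the outcomes are ordered.

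We treat the two questions together, for finitely many continuous and expandable functionals of distributions with a common support. The answer is a Tsallis entropy whose index is a derivation of a nilpotent Lie algebra. Every such entropy has a grouping rule, and every cancellative or analytic solution is equivalent to exactly one of them. Without these two hypotheses, the equivalence holds after fixed outcomes are adjoined (Theorem \ref{main}). Symmetry corresponds to a commutative algebra, and our subject is the noncommutative case. Its first instance, the Heisenberg algebra, gives the area under the ROC curve and accounts for the difference noted by Furuichi (Theorem \ref{one}).

The closest earlier results are the following. Prescribed weights are treated at length in \cite{ESS}. An unspecified but monotone rule for one symmetric index was solved by Shorrocks \cite{Sho}; see also \cite[Ch.~7]{LeiB}. Ebert \cite{Ebe} obtained the Gini index, a relative of the ROC area, from additive decompositions into non-overlapping groups. Unspecified rules for independent products were solved in \cite{ET,CCY,BB} for functionals that are sums over the outcomes. Finite closed families of expectations were studied in \cite{Row}. In our setting no sum form is given, and the group has to be constructed from continuity and finite dimension.

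This construction (Theorem \ref{monoid}) belongs to the study of Hilbert's fifth problem for semigroups \cite{Hof}. The theorems of \cite{BH,HW} concern cancellative semigroups on manifolds. We need neither assumption, but we use dilations. We borrow from Gleason and Palais \cite{GP} the idea that a set of maximal dimension cannot be pushed off itself by a small motion, and we finish with a theorem of Siebert \cite{Sie}. The formulas that result are iterated sums, as in \cite{Che,DET}.

Section \ref{sec2} defines the nilpotent Tsallis entropies. Section \ref{sec3} reviews Furuichi's rule and states our axiom and the tools. Section \ref{sec4} proves the theorem on monoids, and Section \ref{sec5} the uniqueness theorems. Section \ref{sec6} determines when grouping forces symmetry.

\section{Tsallis entropy and its nilpotent extension}\label{sec2}
\subsection{Experiments}
Fix $m\ge1$, and put $X^\circ=(0,\infty)^m$ and $X=X^\circ\cup\{0\}$. An {\it outcome} $x\in X$ lists its weights $x^{(1)},\dots,x^{(m)}$ under $m$ measures. The cone $X$ is the union of the compact convex sets
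$$X_r=\{x\in[0,r]^m: x^{(j)}\le r\,x^{(l)}\text{ for all }j,l\},\qquad r=1,2,\dots.$$
A {\it word} is a finite sequence $w=(x_1,\dots,x_n)$ of outcomes. Words which differ only by zero outcomes are identified. They form a monoid $M$ under concatenation, and $\delta_tw=(tx_1,\dots,tx_n)$ is the dilation by $t>0$.

We regard the compact convex set $C_r=(X_r)^r$ as a set of words. Padding with zeros gives $C_r\subset C_{r+1}$ and $C_rC_s\subset C_{r+s}$. Also $\delta_tC_r\subset C_r$ for $t\le1$. A set of words is {\it bounded} if it lies in some $C_r$, and $w_n\to w$ means convergence in one $C_r$.

The {\it total} of $w$ is $|w|=\sum_ix_i$. An {\it experiment} is a word $P$ with $|P|=\one=(1,\dots,1)$, that is, $m$ probability distributions with a common ordered support. For $x\in X^\circ$, let $\alpha_x$ multiply each outcome coordinatewise by $x$. Two experiments are joined with weight $\gamma\in(0,1)^m$ by
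$$P\oplus_\gamma P'=(\alpha_\gamma P)(\alpha_{\one-\gamma}P').$$
If $f$ is a function of experiments and $w$ is a nonempty word, $f(w)$ means $f(\alpha_{|w|}^{-1}w)$.

For $m=1$ we write $x_i=p_i$, and for $m=2$ we write $x_i=(a_i,b_i)$. Omitting zero outcomes, put
$$S_q=\frac{1-\sum_ip_i^q}{q-1}\quad(q>0),\qquad D_q=\frac{1-\sum_ia_i^qb_i^{1-q}}{q(1-q)}\quad(q\in\R),$$
with limits at the singular values of $q$. These are Tsallis entropy and, up to the factor $q$, Tsallis relative entropy. Thus $S_1$ is Shannon entropy, and $D_1$, $D_0$ are the two Kullback--Leibler divergences. The area under the ROC curve is
$$W=\sum_{i<j}a_ib_j+\frac12\sum_ia_ib_i=\frac12+\frac12\sum_{i<j}(a_ib_j-a_jb_i).$$

\subsection{Nilpotent Tsallis entropy}
\begin{Def}\label{datum}
A {\it datum} consists of a finite-dimensional real nilpotent Lie algebra $\g$, commuting derivations $Q_1,\dots,Q_m$, and a vector $\xi\in\g$. Put
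$$x^Q=\exp\Big(\sum_jQ_j\log x^{(j)}\Big),\qquad \varphi(x)=x^Q\xi,\qquad\varphi(0)=0.$$
We require the following.
\begin{itemize}
\item[(1)] The eigenvalues of $\sum_jQ_j$ have positive real parts.
\item[(2)] The vectors $\varphi(x)$ generate $\g$.
\item[(3)] There is a homomorphism $\mu$ from $\g$ to the commutative algebra $\R^m$ with $\mu\varphi(x)=x$.
\end{itemize}
The {\it order} of the datum is $\dim\g-m$. In the simply connected group $\exp\g$, put
$$\pi(w)=\exp\varphi(x_1)\cdots\exp\varphi(x_n).$$
The {\it nilpotent Tsallis entropy} of an experiment is $\Ent(P)=\log\pi(P)-\xi\in\ker\mu$.
\end{Def}

For $m=1$, $\g=\R^2$ and $\varphi(p)=(p,(p-p^q)/(q-1))$, we recover $S_q$. For $m=2$, take the Heisenberg algebra $[E_1,E_2]=Z$ and $\varphi(a,b)=aE_1+bE_2$. Then $\Ent=(W-\frac12)Z$. The free nilpotent algebras of all ranks and classes occur already for $m=1$, with $\varphi(p)=\sum_jp^jE_j$.

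\begin{Prop}\label{prop}
The entropy $\Ent$ has the following properties.
\begin{itemize}
\item[(1)] (Continuity) It is continuous on the experiments in each $C_r$, and real analytic where all outcomes are nonzero.
\item[(2)] (Grouping) With $Y*Y'=\log(\exp Y\exp Y')$,
$$\xi+\Ent(P\oplus_\gamma P')=\big(\gamma^Q(\xi+\Ent(P))\big)*\big((\one-\gamma)^Q(\xi+\Ent(P'))\big).$$
\item[(3)] (Iterated sums) Up to a constant, each coordinate is a finite linear combination of sums
$$\sum_{i_1<\dots<i_s}f_1(x_{i_1})\cdots f_s(x_{i_s}),$$
where each $f_l$ has the form $\prod_j(x^{(j)})^{q_j}(\log x^{(j)})^{n_j}$ with $q_j\in\mathbb C$, $\operatorname{Re}\sum_jq_j>0$ and integers $n_j\ge0$.
\end{itemize}
\end{Prop}

{\it Proof:}
A nonzero $x\in X_r$ is $tx'$, where $t=\max_jx^{(j)}$ and $x'$ lies in a compact subset of $X^\circ$. Hence $\varphi(x)=t^{\sum Q_j}\varphi(x')\to0$ as $x\to0$, which gives (1). Property (2) holds because $x^Q$ is an automorphism of $\g$. The coordinates of $\varphi$ are combinations of the functions in (3), and this class of functions is closed under products. The Baker--Campbell--Hausdorff formula, which is finite here, then gives (3).
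\hfill\qed

\section{Review of the generalized Hobson axiom and of the tools}\label{sec3}
For $m=2$ and $\gamma=(c,d)$, the grouping rule of \cite{Fur} reads
$$D(P\oplus_\gamma P')=D(\gamma,\one-\gamma)+c^qd^{1-q}D(P)+(1-c)^q(1-d)^{1-q}D(P').$$
We keep only the fact that the left side is determined by $\gamma$ and the values on the two parts. Let $I$ be a function of experiments with values in $\R^k$.

\begin{Ax}{\bf (Unspecified grouping)}\label{ax}
\begin{itemize}
\item[(A1)] {\it Continuity}: $I$ is continuous on the experiments in each $C_r$.
\item[(A2)] {\it Expandability}: Inserting a zero outcome at any position does not change $I$.
\item[(A3)] {\it Grouping}: $I(P\oplus_\gamma P')=\Phi(\gamma,I(P),I(P'))$ for some function $\Phi$.
\end{itemize}
\end{Ax}

For $m=1$, (A1) is continuity on each closed simplex. For $m\ge2$, it asks for continuity only while the likelihood ratios stay bounded. No regularity is imposed on $\Phi$.

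We call $I$ {\it cancellative} if $\Phi$ is injective in each of its last two arguments on the range of $I$. We call a function of experiments {\it analytic} if it satisfies (A1) and (A2) and, for each $n$, is real analytic on the experiments with $n$ outcomes, all nonzero. By Proposition \ref{prop}, every $\Ent$ satisfies Axiom \ref{ax}, with $k$ equal to its order, and is cancellative and analytic.

We use two known theorems.

\begin{The}{\bf (Ore; see \cite[\S1.10]{CP})}\label{ore}
A cancellative monoid in which any two elements have a common left multiple embeds in a group of fractions $u^{-1}v$. Every homomorphism from the monoid to a group extends uniquely to this group.
\end{The}

\begin{The}{\bf (Siebert \cite{Sie})}\label{sie}
Let $G$ be a connected locally compact Hausdorff group with a topological automorphism $\tau$ such that $\tau^ng\to1$ for all $g$. Then $G$ is a simply connected nilpotent Lie group.
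\end{The}

In such a group, $\exp$ is a diffeomorphism, and the connected Lie subgroups are the exponentials of the subalgebras. We also use \v Cech cohomology $H^*$ of compact pairs, with integer coefficients. It is continuous under decreasing intersections, satisfies $H^*(F\cup Y,Y)\cong H^*(F,F\cap Y)$, and vanishes above degree $N$ for pairs in $\R^N$ \cite{ES}.

\section{A structure theorem for monoids with dilations}\label{sec4}
\subsection{Statement}
In this section $X$ may be any convex cone in a finite-dimensional space which is a union of compact convex sets $0\in X_1\subset X_2\subset\cdots$, with each dilate $tX_r$ contained in some $X_{r'}$. Words and the sets $C_r$ are defined as before. Let $T:M\to\R^N$, and write $w\sim w'$ if $T(w)=T(w')$. We assume:
\begin{itemize}
\item[(T1)] $T$ is continuous on each $C_r$.
\item[(T2)] If $w\sim w'$, then $uwv\sim uw'v$ and $\delta_tw\sim\delta_tw'$ for all words $u,v$ and all $t>0$.
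\end{itemize}

\begin{The}\label{monoid}
Under (T1) and (T2), there are a simply connected nilpotent Lie group $G$ with $\dim G\le N$, a homomorphism $\pi:M\to G$ and a word $\kappa$ with the following properties. We write $\kappa_t=\delta_t\kappa$.
\begin{itemize}
\item[(i)] $\pi$ is continuous on each $C_r$, and $G=\pi(M)^{-1}\pi(M)$. Some $\pi(C_r)$ has interior points. Every compact subset of $G$ lies in some $\pi(C_r)\pi(C_r)^{-1}$.
\item[(ii)] $\pi(w)=\pi(w')$ if and only if $uwv\sim uw'v$ for some $u,v$. For each $r$ there is $R$ such that, for $w,w'\in C_r$ and $t\ge R$,
$$\pi(w)=\pi(w')\iff\kappa_tw\kappa_t\sim\kappa_tw'\kappa_t.$$
\item[(iii)] Every homomorphism from $M$ to a group which is constant on the classes of $\sim$ factors through $\pi$. A linear automorphism of $X$ which, together with its inverse, preserves $\sim$ and bounded sets induces a continuous automorphism of $G$. Moreover, $\delta_tg\to1$ as $t\to0$ for each $g\in G$.
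\end{itemize}
\end{The}

\subsection{Two consequences of finite dimension}
The first lemma produces a word which is divisible, on either side, by every small word.

\begin{Lem}\label{divide}
There are $r_1$ and $\kappa\in C_{r_1}$ with the following property. For each $r$ there is $R\ge1$ such that, for all $t\ge R$ and $y\in C_r$,
$$cy\sim\kappa_t\sim yc'\qquad\text{for some }c,c'\in\delta_tC_{r_1}.$$
\end{Lem}

{\it Proof:}
Let $d$ be the largest integer such that $H^d(F,F_0)\ne0$ for a compact pair $F_0\subset F$ contained in some $T(C_{r_1})$. Then $0\le d\le N$. Fix such a pair and a nonzero class $\zeta$. By continuity of cohomology and Zorn's lemma, we may shrink $F$ so that $\zeta$ vanishes on $(F',F_0)$ whenever $F'$ is closed and $F_0\subset F'\subsetneq F$. Choose $p\in F\setminus F_0$, and $\kappa\in C_{r_1}$ with $T(\kappa)=p$.

Given $r$, put $Y=T(C_{r_1+r})$. The map $T(c)\cdot y=T(cy)$ from $T(C_{r_1})\times C_r$ to $Y$ is well defined by (T2). It is continuous, because a continuous surjection of compact Hausdorff spaces is a quotient map. Hence $p\notin F_0\cdot\delta_\varepsilon C_r$ for some $\varepsilon\in(0,1]$.

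Let $y\in\delta_\varepsilon C_r$ and suppose that $p\notin F\cdot y$. Define $h_s(b)=b\cdot\delta_sy$ for $b\in F$ and $0\le s\le1$, so that $h_0$ is the inclusion. Take an open neighbourhood $O$ of $p$ in $Y$ which misses $h_1(F)$ and all the sets $h_s(F_0)$. Put $Y_0=Y\setminus O$.

By minimality, $\zeta$ vanishes on $(F\cap Y_0,F_0)$. It therefore comes from $H^d(F,F\cap Y_0)\cong H^d(F\cup Y_0,Y_0)$. Since $H^{d+1}(Y,F\cup Y_0)=0$, it comes from a class $\zeta'\in H^d(Y,Y_0)$. The $h_s$ form a homotopy of maps $(F,F_0)\to(Y,Y_0)$, and $h_1(F)\subset Y_0$. Thus $\zeta=h_0^*\zeta'=h_1^*\zeta'=0$, a contradiction.

So $cy\sim\kappa$ for some $c\in C_{r_1}$. The same argument applies to multiplication on the other side, after decreasing $\varepsilon$ if necessary. Dilating by $t\ge1/\varepsilon$ gives the lemma.
\hfill\qed

The second lemma shows that nearby words differ by small factors.

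\begin{Lem}\label{near}
There is $r_2$ with the following property. If $w_n\to w$ and $\theta>0$, there are words $u,v$ such that, for all large $n$,
$$uwc_nv\sim uw_nc_n'v,\qquad ud_nwv\sim ud_n'w_nv$$
for some $c_n,c_n',d_n,d_n'\in\delta_\theta C_{r_2}$.
\end{Lem}

{\it Proof:}
Call a continuous map $f:[0,1]^D\to\R^N$ {\it essential} if the images of each pair of opposite faces are disjoint. This forces $D\le N$. Indeed, choose smooth functions $\psi_i$ on $\R^N$ equal to $-1$ and $1$ on the images of the $i$th pair of faces. By the Poincar\'e--Miranda theorem, the image of $(\psi_1,\dots,\psi_D)\circ f$ contains $(-1,1)^D$. But a smooth image of $\R^N$ has measure zero in $\R^D$ when $D>N$.

Let $\nu(r;u,v)$ be the largest $D$ for which $s\mapsto T(u\beta(s)v)$ is essential for some continuous $\beta:[0,1]^D\to C_r$. Put $\nu(r)=\min_{u,v}\nu(r;u,v)$. This is nondecreasing and bounded, so it equals a constant $D$ for all $r\ge r_2$.

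By dilation we may take $\theta=1$. Let $w_n\to w$ in $C_r$, and choose $u,v$ with $\nu(r+r_2;u,v)=D$. Then
$$D\le\nu(r_2;uw,v)\le\nu(r+r_2;u,v)=D.$$
So there is $\beta:[0,1]^D\to C_{r_2}$ such that $s\mapsto T(uw\beta(s)v)$ is essential. Using the convexity of $C_r$, put
$$f_n(s,\tau)=T\big(u\,((1-\tau)w+\tau w_n)\,\beta(s)\,v\big),\qquad 0\le\tau\le1.$$
By uniform continuity, for large $n$ the map $f_n$ still separates the $D$ pairs of faces in the variable $s$. It is not essential, since $\nu(r+r_2;u,v)=D$. Hence $f_n(s,0)=f_n(s',1)$ for some $s,s'$, which is the first relation. The second follows in the same way from $\nu(r_2;u,wv)=D$.
\hfill\qed

\subsection{The group of fractions}
Write $w\approx_tw'$ if $\kappa_sw\kappa_s\sim\kappa_sw'\kappa_s$ for all $s\ge t$, and $w\approx w'$ if this holds for some $t$. For fixed $t$, the relation $\approx_t$ passes to limits. Also, $w\approx_tw'$ is equivalent to $\delta_\lambda w\approx_{\lambda t}\delta_\lambda w'$.

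To keep track of uniformity, we also use the monoid of bounded sequences ${\bf w}=(w_n)$ of words. Write ${\bf w}\approx{\bf w}'$ if $w_n\approx_tw_n'$ for one $t$ and all $n$.

\begin{Lem}\label{frac}
We have ${\bf w}\approx{\bf w}'$ if and only if $u_nw_nv_n\sim u_nw_n'v_n$ for some bounded sequences $(u_n),(v_n)$. The relation $\approx$ is a congruence, and the quotient embeds in a group of fractions $\Gamma$. Likewise, $M/{\approx}$ embeds in a group of fractions $G$.
\end{Lem}

{\it Proof:}
By Lemma \ref{divide}, for large $s$ the word $\kappa_s$ is, modulo $\sim$, a left multiple of every $u_n$ and a right multiple of every $v_n$. This gives the first assertion, and cancellation follows from it.

Let $w_n\approx_tw_n'$ for all $n$, and let $(z_n)$ be bounded. Lemma \ref{divide} gives a bounded sequence $(c_n)$ and a word $c$ with $c_nz_n\sim c\kappa_t$. Then $c_nz_nw_n\kappa_t\sim c_nz_nw_n'\kappa_t$, so ${\bf zw}\approx{\bf zw}'$. Multiplication on the right is treated in the same way. Lemma \ref{divide} also supplies common multiples, so Theorem \ref{ore} applies. For $G$, use constant sequences.
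\hfill\qed

Let $\pi:M\to G$ be the natural map. In computations within $G$ or $\Gamma$ we write words in place of their images. Fix $r\ge r_1,r_2$ and put $C=C_r$. Let
$$U_t=\{cc'^{-1}:c,c'\in\delta_tC\}\subset G,$$
and define ${\bf U}_t\subset\Gamma$ in the same way from sequences in $\delta_tC$. These sets are closed under inversion and increase with $t$. We need the following observation.

\begin{itemize}
\item[(B)] For given $r'$ and $l$ there is $L$ such that, for all $\theta>0$, any product of $l$ words of $\delta_\theta C_{r'}$ or their inverses lies in $U_{L\theta}$. The same holds for sequences and ${\bf U}_{L\theta}$.
\end{itemize}

To see this, take $\theta=1$. By Lemma \ref{divide}, for $y,y'$ in a bounded set we have $yy'^{-1}=z^{-1}z'$ with $z,z'$ in another bounded set. Moving all inverses to the left brings the product to the form $z^{-1}z'$ with $z,z'$ bounded. For large $L$ we have $zc\sim\kappa_L\sim z'c'$ with $c,c'\in\delta_LC$, and then $z^{-1}z'=cc'^{-1}$.

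The next lemma is the main step. It shows that $\approx$ is a closed relation.

\begin{Lem}\label{closed}
There is $t$ such that $w\approx w'$ implies $w\approx_tw'$ for all $w,w'\in C$.
\end{Lem}

{\it Proof:}
{\it Step 1.} There is $K\ge2$ such that, for every $t>0$ and any eight words in $\delta_tC$,
\begin{equation}\label{quad}
wy\approx_tw'y',\quad xy\approx_tx'y',\quad xz\approx_tx'z'\quad\Longrightarrow\quad wz\approx_{Kt}w'z'.
\end{equation}
By dilation we may take $t=1$. Otherwise, choose a counterexample for each $K=n$. The eight sequences so obtained satisfy, in $\Gamma$,
$${\bf w}^{-1}{\bf w}'={\bf y}{\bf y}'^{-1}={\bf x}^{-1}{\bf x}'={\bf z}{\bf z}'^{-1}.$$
Thus ${\bf wz}\approx{\bf w}'{\bf z}'$, contrary to the choice.

{\it Step 2.} For each $\eta>0$ there is $t_0\ge1$ with the following property: if $w\approx w'$ in $C$, then $wy\approx_{t_0}w'y'$ for some $y,y'\in\delta_\eta C$.

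Otherwise, let $w_n\approx w_n'$ be a pair for which $t_0=n$ fails. Passing to a subsequence, we have $w_n\to w$ and $w_n'\to w'$. Given $\theta>0$, we discard finitely many terms so that Lemma \ref{near} applies to all $n$. Treating single words as constant sequences, and using $w_1\approx w_1'$, we have
$${\bf w}^{-1}{\bf w}'=({\bf w}^{-1}w)(w^{-1}w_1)(w_1'^{-1}w')(w'^{-1}{\bf w}').$$
Each factor lies in ${\bf U}_\theta$. By (B), the product lies in ${\bf U}_\eta$ if $\theta$ was chosen small enough. So one value of $t_0$ works for all the remaining $n$, a contradiction.

{\it Step 3.} Take $R$ from Lemma \ref{divide}, put $\eta=1/(KR)$, and take $t_0$ from Step 2. We prove the following statement by induction on $n$:
\begin{equation}\label{ind}
\text{if }w\approx w'\text{ in }C,\text{ then }wz\approx_{Kt_0}w'z'\text{ for some }z,z'\in\delta_{K^{-n}}C.
\end{equation}
Step 2 gives the case $n=1$. Assume (\ref{ind}) for $n$. Let $w\approx w'$ in $C$, and choose $y,y'$ by Step 2. Lemma \ref{divide}, dilated by $\eta$, gives $x,x'\in\delta_{1/K}C$ with $xy\sim x'y'$. Cancellation gives $y\approx y'$, and then $x\approx x'$.

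Apply (\ref{ind}) to the pair $\delta_Kx,\delta_Kx'\in C$ and dilate back. We obtain $xz\approx_{t_0}x'z'$ with $z,z'\in\delta_{K^{-n-1}}C$. All eight words lie in $C\subset\delta_{t_0}C$, so (\ref{quad}) yields $wz\approx_{Kt_0}w'z'$. This completes the induction. Letting $n\to\infty$ in (\ref{ind}) gives $w\approx_{Kt_0}w'$.
\hfill\qed

{\it Proof of Theorem \ref{monoid}:}
Lemmas \ref{frac} and \ref{closed} give (ii), since $r$ was any large integer. The universal property in (iii) follows from Theorem \ref{ore}. We now fix $C$ and show that the sets $U_t$ form a base at $1$ for a group topology.

By (B), $U_{t/L}U_{t/L}\subset U_t$ for some $L$. Let a word $w$ and $\theta>0$ be given. As $y\to0$ in $C$, both $wy$ and $yw$ tend to $w$. By Lemma \ref{near}, for small $t$ and all $y\in\delta_tC$, each of $wyw^{-1}$ and $w^{-1}yw$ is a product of two words of $\delta_\theta C$ or their inverses. By (B), $w^{\pm1}U_tw^{\mp1}\subset U_{L'\theta}$, where $L'$ does not depend on $\theta$. Since $\pi(M)$ generates $G$, we obtain a group topology.

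Lemma \ref{near} shows that $\pi$ is continuous on each $C_{r'}$. Hence $U_1$ is a compact neighbourhood of $1$. The group is connected, because it is generated by the connected sets $\pi(C_{r'})$, which contain $1$.

It is also Hausdorff. Suppose that $w^{-1}w'\in U_{1/n}$ for all $n$. Then $wy_n\approx w'y_n'$ with $y_n,y_n'\to0$. By Lemma \ref{closed}, these relations hold as $\approx_t$ for one $t$. In the limit, $w\approx w'$.

A linear automorphism as in (iii) commutes with dilations, so by (B) it maps $U_t$ into $U_{Lt}$ for some $L$. It is therefore continuous on $G$. By (B) again, every element of $G$, and hence every compact subset, lies in some $U_L$. Thus $\delta_tg\to1$, and Theorem \ref{sie} applies to $\delta_{1/2}$.

Finally, Lemma \ref{divide} gives $U_1\pi(\kappa_R)\subset\pi(C\,\delta_RC)$. So some $\pi(C_{r'})$ has interior points, which completes (i). By (ii) and compactness, $\pi(C_{r'})$ is homeomorphic to $T(\kappa_tC_{r'}\kappa_t)\subset\R^N$ for large $t$. Invariance of domain gives $\dim G\le N$.
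\hfill\qed

\section{Axiomatic characterization without symmetry}\label{sec5}
\subsection{Uniqueness theorem for a system of functionals}
We return to the cone of Section \ref{sec2}.

\begin{The}\label{main}
Let $I$, with values in $\R^k$, satisfy Axiom \ref{ax}. Then there are a datum of order at most $k$, with entropy $\Ent$, and a word $\kappa$ such that the following hold.
\begin{itemize}
\item[(i)] $I(P)=I(P')$ implies $\Ent(P)=\Ent(P')$.
\item[(ii)] For each $r$, all sufficiently small $\varepsilon>0$ and all experiments $P,P'\in C_r$,
$$I(\kappa(\delta_\varepsilon P)\kappa)=I(\kappa(\delta_\varepsilon P')\kappa)\iff\Ent(P)=\Ent(P').$$
\item[(iii)] If $I$ is cancellative or analytic, then $I(P)=I(P')$ if and only if $\Ent(P)=\Ent(P')$.
\end{itemize}
Conversely, the entropy of every datum is a cancellative and analytic solution. Two data whose entropies have the same level sets are isomorphic.
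\end{The}

For the analytic case we use the following lemma.

\begin{Lem}\label{cont}
Let $f$ be analytic, and let $w,w'$ be nonempty words. If $f(u(\delta_\varepsilon w)v)=f(u(\delta_\varepsilon w')v)$ for some $u,v$ and all small $\varepsilon>0$, then $f(w)=f(w')$.
\end{Lem}

{\it Proof:}
Both sides are analytic in $\varepsilon\in(0,\infty)$, so they agree for all $\varepsilon$. The left side equals $f((\delta_{1/\varepsilon}u)w(\delta_{1/\varepsilon}v))$, which tends to $f(w)$ as $\varepsilon\to\infty$. The right side tends to $f(w')$.
\hfill\qed

{\it Proof of Theorem \ref{main}:}
Put $T(w)=(|w|,\,|w|^{(1)}I(w))\in\R^{m+k}$, and $T=0$ on the empty word. This is well defined by (A2). The normalization of a nonzero word in $C_r$ lies in $C_{r^2}$, where $I$ is continuous and bounded. This gives (T1), also at the empty word. The relation $\sim$ is a congruence by (A3), and it is invariant under every $\alpha_x$.

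Theorem \ref{monoid} gives $G=\exp\g$, $\pi$ and $\kappa$. Each $\alpha_x$ induces a continuous automorphism of $G$. For $g=\pi(w)^{-1}\pi(w')$, the element $\alpha_xg$ depends continuously on $x$. So the differentials of the $\alpha_x$ form a continuous homomorphism from $X^\circ$ to the automorphism group of $\g$. Such a homomorphism has the form $x\mapsto x^Q$, with commuting derivations $Q_j$.

Let $\exp\xi$ be the image of the one-outcome word $\one$. Then $\pi(x)=\exp(x^Q\xi)$ for each outcome $x\ne0$. Condition (1) of Definition \ref{datum} follows from $\delta_tg\to1$, and (2) holds because $\pi(M)$ generates $G$. The total $|\cdot|$ induces a homomorphism $G\to\R^m$ which is $O(t)$ on $U_t$, and is therefore continuous. Its differential is the map $\mu$ of (3). We have a datum of order $\dim G-m\le k$.

Statements (i) and (ii) follow from Theorem \ref{monoid}(ii), with $\varepsilon=1/t$. If $I$ is cancellative, then $\sim$ is cancellative and coincides with $\approx$. If $I$ is analytic, we apply Lemma \ref{cont} to (ii). This proves (iii).

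The converse is Proposition \ref{prop}. For uniqueness, let two data have the same level sets. They define the same cancellative congruence on $M$. Let $G$ be its group from Theorem \ref{monoid}. The induced homomorphism from $G$ to the group of either datum is injective, because $G=\pi(M)^{-1}\pi(M)$. It is continuous, because the image of $U_t$ shrinks to $1$. It is onto, because its image is a connected Lie subgroup containing every $\exp\varphi(x)$. So the two Lie algebras are isomorphic by a map which matches the two functions $\varphi$. Since $\varphi$ generates, this map also matches $\xi$ and the $Q_j$.
\hfill\qed

\begin{Rem}
Some hypothesis is needed in (iii). For $m=1$, the functional $\max_ip_i$ satisfies Axiom \ref{ax}, but its datum has order $0$, because a large adjoined outcome hides all the others.
\end{Rem}

\subsection{Uniqueness theorem for one measure with auxiliary quantities}
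We say that a real function $f$ of experiments {\it has a grouping rule with $k$ quantities} if $f$ is a function of some $I$ with values in $\R^k$ satisfying Axiom \ref{ax}. This $I$ need not be cancellative or analytic. Write $w\equiv w'$ if $|w|=|w'|$ and $f(uwv)=f(uw'v)$ whenever these words are nonempty.

\begin{The}\label{single}
An analytic $f$ has a grouping rule with $k$ quantities if and only if it is a function of a nilpotent Tsallis entropy of order at most $k$. The datum can be chosen {\it reduced}, which means that $\pi(w)=\pi(w')$ exactly when $w\equiv w'$. The function $f$ is symmetric if and only if its reduced datum is commutative.
\end{The}

{\it Proof:}
Sufficiency follows from Proposition \ref{prop}. For necessity, construct $\sim$ and $G$ from $I$ as above. The relation $\equiv$ is a congruence which contains $\sim$, is invariant under the $\alpha_x$, and passes to limits.

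We show that it is cancellative. Let $uwv\equiv uw'v$, and let $u',v'$ be any words. The proof of Lemma \ref{frac} applies to every congruence containing $\sim$. It gives
$$\kappa_t(u'wv')\kappa_t\equiv\kappa_t(u'w'v')\kappa_t$$
for all large $t$. By Lemma \ref{cont}, $f(u'wv')=f(u'w'v')$. Hence $w\equiv w'$.

So $M/{\equiv}$ embeds in a group of fractions, and $G$ maps to this group. The kernel is
$$G_0=\{\pi(c)\pi(c')^{-1}:c\equiv c'\}.$$
It is closed. Indeed, by Theorem \ref{monoid}(i), a convergent sequence in $G_0$ can be represented by pairs $c_n\equiv c_n'$ in one $C_r$, and a subsequence of these pairs converges. It is invariant under the $\alpha_x$, so the paths $\delta_tg$ show that it is connected. Thus $G_0$ is the exponential of an invariant ideal contained in $\ker\mu$. The quotient datum is reduced and has order at most $k$, and $f$ is a function of its entropy.

Finally, $f$ is symmetric exactly when $xy\equiv yx$ for all outcomes $x,y$, that is, when the generators of the reduced group commute.
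\hfill\qed

Theorem \ref{monoid} is not limited to probabilities. As an illustration, take $X=\R^m$ with $m\ge2$, and let $X_r$ be the ball of radius $r$. A word is then a polygonal path.

\begin{Cor}
Let $T$ satisfy (T1) and (T2) on polygonal paths in $\R^m$, $m\ge2$. Suppose that $\sim$ is cancellative and invariant under $GL_m(\R)$, and that subdividing a segment does not change $T$. Then $T$ is a function of Chen's signature \cite{Che} truncated at some finite level.
\end{Cor}

{\it Proof:}
As in the proof of Theorem \ref{main}, $GL_m(\R)$ acts continuously on $\g$, and $\varphi(x)=\log\pi(x)$ is continuous and equivariant. The generator of a group of elementary shears is conjugate to twice itself, so it acts nilpotently on $\g$. Hence $\varphi$ is a polynomial of bounded degree in each coordinate whenever another coordinate is nonzero, and by continuity in all cases. So $\varphi$ is a polynomial.

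Invariance under subdivision gives $\varphi(tx)=t\varphi(x)$ for $t>0$, so $\varphi$ is linear. Therefore $\pi(w)$ is determined by $\prod_i\exp x_i$ in the tensor algebra truncated at the nilpotency class of $\g$. This product is the truncated signature. By cancellation, $T$ is a function of $\pi$.
\hfill\qed

\section{When grouping implies symmetry}\label{sec6}
\subsection{A single functional}

\begin{The}\label{one}
Let $I$ be real valued and nonconstant, satisfy Axiom \ref{ax}, and be cancellative or analytic.
\begin{itemize}
\item[(i)] If $m=1$, then $I=h(S_q)$ for some $q>0$.
\item[(ii)] If $m=2$ and $I$ is constant on pairs of equal distributions, then $I=h(D_q)$ for some $q\in\R$, or $I=h(W)$.
\end{itemize}
In both cases $h$ is continuous and strictly monotone.
\end{The}

{\it Proof:}
By Theorem \ref{main}, $I=h(\Ent)$ with $h$ injective, and the order is $1$. The experiments in $C_r$ form an increasing family of compact connected sets. So $h$ is continuous and strictly monotone on the range of $\Ent$, which is an interval.

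We have $\mu(x^QY)=x\,\mu(Y)$ coordinatewise, since this holds on the generators. So $\ker\mu=\R Z$ is an invariant ideal, and $Q_jZ=q_jZ$ with real $q_j$ and $\sum_jq_j>0$. The joint eigenvalues of the $Q_j$ on $\g$ are $q=(q_j)$ and the unit vectors ${\bf e}_l$ of $\R^m$. Joint eigenvalues add under brackets.

Suppose first that $q$ is none of the ${\bf e}_l$. There are joint eigenvectors $E_l$ with $\mu E_l={\bf e}_l$, and
$$\varphi(x)=\sum_lx^{(l)}E_l+\lambda\prod_j(x^{(j)})^{q_j}Z.$$
For $m=1$ the algebra is commutative, and $\Ent$ is a multiple of $S_q$. For $m=2$, the element $Z$ is central and $[E_1,E_2]=\beta Z$, where $\beta=0$ unless $q=(1,1)$. Then
$$\Ent=\Big\{\lambda\Big(\sum_ia_i^{q_1}b_i^{q_2}-1\Big)+\beta\Big(W-\frac12\Big)\Big\}Z.$$
This must vanish on equal pairs, as it does on the one-outcome experiment. So either $\lambda=0$, which gives $W$, or $q_1+q_2=1$, which gives $\beta=0$ and $D_{q_1}$.

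Suppose next that $q={\bf e}_l$. No sum of two joint eigenvalues is a joint eigenvalue, so $\g$ is commutative. The generalized eigenspace for ${\bf e}_l$ has dimension two, and we obtain
$$\Ent=\sum_ix_i^{(l)}\sum_j\lambda_j\log x_i^{(j)}\,Z.$$
For $m=1$ this is a multiple of $S_1$. For $m=2$, vanishing on equal pairs gives $\lambda_1+\lambda_2=0$, and we obtain $D_1$ or $D_0$.
\hfill\qed

Under these hypotheses, symmetry is automatic for entropy, while for relative entropy it excludes exactly $W$. The reason is that a noncommutative nilpotent algebra has dimension at least three. With two quantities, entropy also loses symmetry: the Heisenberg datum $\varphi(p)=pE_1+p^2E_2$ gives $\sum_ip_i^2$ and $\sum_{i<j}p_ip_j(p_j-p_i)$.

\subsection{Data processing for neighbouring outcomes}
For ordered outcomes, the natural form of data processing is the following.
\begin{itemize}
\item[(A4)] {\it Monotonicity}: Replacing two neighbouring outcomes by their sum does not increase $f$. It leaves $f$ unchanged if the two outcomes are proportional.
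\end{itemize}

\begin{The}\label{dpi}
Let $f$ be analytic, satisfy (A4), and have a grouping rule with $k$ quantities. Then its reduced datum satisfies
\begin{equation}\label{leg}
[\varphi(x),\partial_y\varphi(x)]=0\qquad(x\in X^\circ,\ y\in\R^m),
\end{equation}
where $\partial_y$ is the directional derivative. If $m=2$ and $k\le2$, then $f$ is symmetric. For $m=2$ and $k=3$, a nonsymmetric example is
\begin{equation}\label{ex}
f=\sum_ib_i(t_i^3+3t_i^2)-4+\sum_{i<j}b_ib_j(t_i-t_j)^3,\qquad t_i=\frac{a_i}{b_i}.
\end{equation}
\end{The}

{\it Proof:}
Let $G$ be the reduced group. The equality case of (A4) gives $\pi(sx)\pi(tx)=\pi((s+t)x)$. Hence $\varphi(tx)=t\varphi(x)$ for $t>0$.

Since $\pi(M)$ has interior points, Sard's theorem gives a word $z$ at which some map $\pi:(X^\circ)^n\to G$ is a submersion. On an open neighbourhood $O$ of $\pi(z)$ we have a smooth section of this map. So $O\subset\pi(M)$, and there is a smooth function $F$ on $O$ with $f(w)=F(\pi(w))$ whenever $\pi(w)\in O$. For $g\in O$, put $\ell_g(Y)=\frac{d}{d\tau}F(g\exp\tau Y)|_{\tau=0}$.

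Fix $g\in O$, $x\in X^\circ$, $y\in\R^m$, and a word $v$ with $g\pi(v)^{-1}\in O$. For small $s>0$ there is a word $u$ with $\pi(u)\pi(2sx)\pi(v)=g$. By (A4), the function
$$\tau\mapsto f\big(u\,(sx+\tau y,\ sx-\tau y)\,v\big)$$
has a minimum at $\tau=0$. Put $Y_0=\varphi(x)$, $Y_1=\partial_y\varphi(x)=(\partial_y\varphi)(sx)$ and $\psi(\lambda)=(1-e^{-\lambda})/\lambda$. The left logarithmic derivative of $\pi(sx+\tau y)\pi(sx-\tau y)$ at $\tau=0$ is
$$(e^{-s\ad Y_0}-1)\,\psi(s\ad Y_0)Y_1=-s[Y_0,Y_1]+O(s^2).$$
Dividing by $s$ and letting $s\to0$, we obtain
$$\ell_g\big(\Ad(\pi(v))^{-1}[Y_0,Y_1]\big)=0.$$
The admissible elements $\pi(v)$ include the open set $\delta_\varepsilon O'$, where $O'\subset O$ is relatively compact and open and $\varepsilon$ is small. By analyticity, the identity holds with any element of $G$ in place of $\pi(v)$. So $\ell_g$ vanishes on the ideal $\mathfrak j$ generated by the brackets in (\ref{leg}). This ideal is invariant under dilations, and $F(g\exp Y)=F(g)$ for $g$ near $\pi(z)$ and small $Y\in\mathfrak j$.

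Let $Y\in\mathfrak j$, and write $\exp Y=\pi(w)^{-1}\pi(w')$. Then $|w|=|w'|$. For any $u,v$ we have $\pi(uw'v)=\pi(uwv)\exp Y'$ with $Y'\in\mathfrak j$. Hence
$$f(z\,\delta_\varepsilon(uw'v))=f(z\,\delta_\varepsilon(uwv))$$
for all small $\varepsilon$. Lemma \ref{cont} gives $w\equiv w'$. Since the datum is reduced, $Y=0$. This proves (\ref{leg}).

Suppose now that $\g$ is not commutative. Choose a linear functional which vanishes on $[\g,[\g,\g]]$ but not on $[\g,\g]$. Applied to brackets, it defines a nonzero alternating form $\omega$ on $V=\g/[\g,\g]$.

If $\omega$ had rank two, then $\omega=\lambda_1\wedge\lambda_2$ with independent functionals $\lambda_1,\lambda_2$. By (\ref{leg}), the analytic functions $f_i=\lambda_i\circ\varphi$ would satisfy $f_1\,df_2=f_2\,df_1$, and so would be linearly dependent. This is impossible, because the values of $\varphi$ span $V$. Hence $\dim V\ge4$ and $\dim\g\ge5$. For $m=2$ this requires $k\ge3$, and Theorem \ref{single} gives the assertion on symmetry.

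For the example, take the five-dimensional Heisenberg algebra with $[E_3,E_0]=Z$ and $[E_2,E_1]=-3Z$. Put
$$\varphi(a,b)=\sum_{j=0}^3a^jb^{1-j}E_j.$$
This is a datum of order $3$, in which $Z$ has joint eigenvalue $(3,-1)$. With $t=a/b$ and $t'=a'/b'$, we have $[\varphi(a,b),\varphi(a',b')]=bb'(t-t')^3Z$. So (\ref{ex}) is an affine function of $\Ent$. It is not symmetric, because reversing the order of the outcomes changes the sign of the last sum.

To verify (A4), merge neighbours $(bt,b)$ and $(b't',b')$. Put $\bar t=(bt+b't')/(b+b')$ and $J_l=bt^l+b't'^l-(b+b')\bar t^{\,l}$. Then
$$J_2=\frac{bb'(t-t')^2}{b+b'},\qquad J_3=(t+t'+\bar t)J_2.$$
The first sum in (\ref{ex}) decreases by $J_3+3J_2$. The last sum decreases by
$$bb'(t-t')^3+\sum_l\pm(b_lJ_3-3a_lJ_2),$$
where $l$ runs over the other outcomes, with a plus sign for the later ones. Since $bb'|t-t'|^3\le(b+b')J_3$, this is at most $J_3+3J_2$ in absolute value. So $f$ does not increase. If $t=t'$, all these terms vanish.
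\hfill\qed

\section{Conclusions}\label{sec7}
We considered finitely many continuous, expandable functionals of distributions with a common ordered support, and assumed only that they obey some grouping rule. The cancellative solutions and the analytic solutions are, up to an injective change of values, the nilpotent Tsallis entropies. Every other solution is equivalent to one of these on rare events placed between fixed blocks of outcomes. The power weights in the axioms of Suyari and Furuichi appear as eigenvalues of the action of rescaling on a Lie algebra.

The same description explains the role of symmetry. For one cancellative or analytic relative entropy which is constant on equal pairs, symmetry excludes only the area under the ROC curve. For analytic divergences of two distributions which obey data processing for neighbouring outcomes, it first becomes an independent condition when the rule uses three quantities.

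We have not given a global description of the solutions which are neither cancellative nor analytic, such as $\max_ip_i$. We have also not treated functionals which fail to be continuous at outcomes of zero weight.

\end{document}
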